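\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\HK}{\mathcal{H}_{\K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{trace}}
\allowdisplaybreaks

\title{On recovering the Radon-Nikodym derivative\\ with optimal accuracy and optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a Radon-Nikodym derivative can be recovered from two samples with a limited number of kernel values. We construct a multilevel version of the regularized Nystr\"om subsampling and estimate its error in a scale of metrics, from the RKHS norm to the maximum mean discrepancy, for derivatives inside and outside the RKHS. In the weakest metric we improve the rate of Myleiko and Solodky to the parametric one. We also find the exact order of the number of kernel values that this rate requires. It has three regimes, and in one of them it is linear in the sample size. Matching upper and lower bounds in the other metrics hold in an explicit range of parameters.
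\end{abstract}

\section{Introduction}

This paper deals with the numerical recovery of $\beta=dq/dp$ from $N$ observations of a probability measure $p$ and $M$ observations of a probability measure $q$. A standard application is the correction of covariate shift \cite{Huang}. Regularized kernel methods for the problem are analyzed in \cite{Kan,Ng}. Rates in terms of the effective dimension are given in \cite{Zel}, and unbounded derivatives are treated in \cite{Liu}. These methods use full kernel matrices, which is too expensive for large samples.

Myleiko and Solodky \cite{MS} (see also \cite{MSS}) reduced the cost by combining Tikhonov regularization with the Nystr\"om subsampling of \cite{Rudi15}. They bound the error in the RKHS norm, in $L_{2,p}$, and in a weak metric, which is the maximum mean discrepancy between $q$ and the reweighted measure $\tilde\beta p$. They also give conditions for a subquadratic cost. Their work contains no lower bounds for the error or for the cost.

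We improve both the accuracy and the cost, and we prove lower bounds. Let $n=\min\{N,M\}$, let $s$ be the smoothness of $\beta$ in $L_{2,p}$, and let $b\le\theta$ be the growth exponents of the effective dimension and of its uniform version (Assumption \ref{as}). In the power scale, the kernel assumption of \cite{MS} gives some $\theta<1$, and one may always take $b=\theta$. In the weak metric we replace the order $n^{-\frac{2s+1}{2(2s+1+\theta)}}$ of \cite{MS} by the optimal order $n^{-1/2}$. We then show that the number of kernel values necessary and sufficient for this accuracy is of order
\begin{equation}\label{intro}
n^{\max\left\{1,\ \frac{2s+2b}{2s+1},\ \frac{1+b}{2s+1}\right\}} .
\end{equation}
There is no logarithmic gap unless $2s=b$ or $b=1/2$. The third exponent is caused by $p$ being unknown. Formula (\ref{intro}) is a special case of our main result, Corollary \ref{main}, which gives the order of the minimal error as a function of $N$, $M$ and the cost in a whole scale of metrics. One range of parameters, where our bounds on the cost do not match, is described in Remark \ref{gap}.

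Several ingredients are borrowed. The centers are selected along a path of regularization parameters as in \cite{Bless}, and they serve as a preconditioner as in \cite{Falkon}. For regression in $L_2$, those two papers reach a cost of order sample size times effective dimension, up to logarithms. Parametric accuracy in the weak metric is familiar for weighted empirical means \cite{Huang} and for single-level Nystr\"om mean embeddings \cite{Chat}. Using fewer observations on finer levels is the multilevel Monte Carlo idea \cite{Hein,Giles}, and coarse-level correction comes from multigrid methods \cite{Hack}. Block kernels were used to bound the number of kernel values from below in \cite{Cesa,Fern}. The new points are a scheme that controls weak metrics when the operator of the equation is itself known only through a sample, and the matching lower bounds.

Section 2 states the problem and the algorithm, and Section 3 collects the assumptions and auxiliary facts. Sections 4 and 5 give error bounds for $\beta$ inside and outside the RKHS. Section 6 treats the cost and the optimality. The remaining proofs and the implementation are in the Appendices.

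\section{Problem setting}

Let $p,q$ be probability measures on $\X$ with $dq=\beta\,dp$ and $\beta\in L_{2,p}$. We observe two independent i.i.d.\ samples, $\X_p$ of size $N$ from $p$ and $\X_q$ of size $M$ from $q$. The function $\beta$ need not be bounded.

\subsection{Reproducing Kernel Hilbert Space}

Let $\HK$ be a separable RKHS with a measurable kernel $\K$, normalized so that $\K(x,x)\le1$, and write $\K_x=\K(\cdot,x)$. Let $J\colon\HK\to L_{2,p}$ be the embedding, assumed injective, and put $T=J^*J$, $L=JJ^*$. Then $\|T\|=\|L\|\le1$, and $\beta$ solves
$$
J^*\beta=y,\qquad y:=\int\K_x\,dq(x).
$$
We omit the subscript of a norm when the space is clear. For $t>0$ put
$$
\N_x(t)=\|(T+tI)^{-1/2}\K_x\|^2,\qquad \N(t)=\int\N_x(t)\,dp(x),\qquad \N_\infty(t)=\sup_x\N_x(t).
$$
We suppose that non-increasing functions $1\le d\le D$ with $\N\le d$ and $\N_\infty\le D$ on $(0,1]$ are known. The bound $\N_\infty(t)\le 1/t$ always holds.

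\subsection{Source condition and scale of metrics}

Fix $\tau\in[-\frac12,\frac12]$. The error is measured by $\|h\|_\tau=\|L^\tau h\|_{L_{2,p}}$. For $f\in\HK$ we have $\|Jf\|_\tau=\|T^{\tau+1/2}f\|_{\HK}$. The three metrics of \cite{MS} are
$$
\|Jf\|_{-1/2}=\|f\|_{\HK},\qquad \|h\|_0=\|h\|_{L_{2,p}},\qquad \|h\|_{1/2}=\|J^*h\|_{\HK}.
$$
We assume the source condition
\begin{equation}\label{source}
\beta=\phi(L)\mu_\beta,\qquad\|\mu_\beta\|_{L_{2,p}}\le\varkappa .
\end{equation}
Here $\phi$ is continuous, $\phi(0)=0$, $\phi(1)=1$, the functions $\phi(t)$ and $t^\tau\phi(t)$ are non-decreasing, and $\phi(t)/t$ is non-increasing. Note that $\varkappa\ge\|\beta\|\ge1$. Both source conditions of \cite{MS} are covered: the condition $\beta=\phi_0(T)\mu$ in $\HK$ corresponds to $\phi(t)=\sqrt t\,\phi_0(t)$.

If $\psi\ge0$ is non-decreasing and $\psi(t)/t$ is non-increasing, then, considering $t\le\alpha$ and $t>\alpha$ separately, we get
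\begin{equation}\label{qual}
\sup_{0<t\le1}\frac{\alpha\,\psi(t)}{t+\alpha}\le\psi(\alpha),\qquad 0<\alpha\le1 .
\end{equation}

\subsection{Multilevel Nystr\"om subsampling}

{\bf Parameters.} Choose $\delta\in(0,1)$ and a regularization parameter $\alpha=2^{-\ell}$ with an integer $\ell\ge0$. For $0\le i,j\le\ell$ put
$$
\alpha_j=2^{-j},\quad\phi_j=\phi(\alpha_j),\quad\Phi_j=8\varkappa\phi_j,\quad d_j=d(\alpha_j),\quad D_j=D(\alpha_j),\quad v_{ij}=\min\{D_j,d_jD_i\}.
$$
Let $i_j$ be the least $i\ge0$ with $d_jD_i\ge D_j$. Define
\begin{gather*}
w_j=\tfrac14\big(1+\min\{j,\ell-j\}\big)^{-2},\qquad
w_{ij}=\tfrac16\big(1+\min\{i,|i-i_j|,\ell-i\}\big)^{-2},\\
\eps_j=w_j\phi(\alpha)\Big(\frac{\alpha}{\alpha_j}\Big)^{\tau},\quad
t_{ij}=\log\frac{12}{\delta w_jw_{ij}},\quad
c_{ij}=\frac{64\,t_{ij}}{(w_{ij}\eps_j)^2},\quad
\gamma_j=\frac{45}{w_j^4}\log\frac{128d_j}{\delta w_j}.
\end{gather*}
The number $\eps_j$ is the noise allowed on level $j$. We have $\sum_jw_j\le1$, $\sum_iw_{ij}\le1$ and $\eps_j\le w_j\phi_j$.

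\medskip\noindent
{\bf Thinned means.} Let $u\colon\X\to\{1,\dots,\bar u\}$. Take $\bar u$ points $x_1,\dots,x_{\bar u}$ of $\X_p$ \emph{that have not been used before}, retain $x_k$ if $k\le u(x_k)$, and put
$$
\mathcal E^p_u[F]=\sum_{k\le\bar u:\ k\le u(x_k)}\frac{F(x_k)}{u(x_k)} .
$$
This is an unbiased estimate of $\int F\,dp$ of Horvitz--Thompson type \cite{HT}. The mean $\mathcal E_u^q$ is defined in the same way from $\X_q$.

\medskip\noindent
{\bf Centers.} Put $T_{-1}=0$, $\alpha_{-1}=2$, and for $j=0,\dots,\ell$ let
$$
\widehat\N_x=\langle\K_x,(T_{j-1}+\alpha_{j-1}I)^{-1}\K_x\rangle,\quad
u_j(x)=\big\lceil\gamma_j\min\{D_j,1+3\widehat\N_x\}\big\rceil,\quad
T_j=\mathcal E^p_{u_j}[\K_x\otimes\K_x].
$$
The retained points are the centers of level $j$. Optionally, $T_j$ is then \emph{pruned}, that is, reweighted so that fewer centers remain (Lemma \ref{centers}). Let $P_j$ be the orthogonal projector onto the range of $T_j$, and let
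$$
G_j=(T_j+\alpha_jI)^{-1}P_j .
$$

\noindent
{\bf The two sides of the equation.} The current approximation is stored as a sum $f=\sum_{i=0}^\ell h_i$. On level $j$ we estimate $Tf$ and $y$ by
$$
\mathcal T_j(f)=\sum_{i=0}^{\ell}\mathcal E^p_{u_{ij}}[h_i(x)\K_x],\qquad y_j=\mathcal E^q_{u'_j}[\K_x],
$$
where, with $M_{ij}=\lceil c_{ij}\Phi_i\sqrt{d_jv_{ij}}\,\rceil$,
\begin{align*}
u_{ij}(x)&=\big\lceil t_{ij}D_\ell+c_{ij}\min\{d_jh_i(x)^2,\ \Phi_i^2v_{ij}\}\big\rceil,\\
u'_j(x)&=\max\Big\{M_{jj},\ \max_{i<j}\min\big\{M_{ij},\lceil c_{ij}d_j|h_i(x)|\rceil\big\}\Big\}.
\end{align*}

\noindent
{\bf The approximant.} Start with $g_{-1}=0$ and all $h_i=0$. The \emph{upward sweep} is
\begin{equation}\label{up}
g_j=G_j\big(T_jg_{j-1}+y_j-\mathcal T_j(g_{j-1})\big),\qquad h_j:=g_j-g_{j-1},\qquad j=0,\dots,\ell.
\end{equation}
If $\tau\le0$, we put $\tilde\beta=g_\ell$. If $\tau>0$, we put $f_\ell=g_\ell$ and perform the \emph{downward sweep}
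\begin{equation}\label{down}
f_j=f_{j+1}+G_j\big(y_j-\mathcal T_j(f_{j+1})\big),\qquad j=\ell-1,\dots,0 .
\end{equation}
Here $y_j$ is taken from (\ref{up}), $\mathcal T_j$ uses new points, and the correction $f_j-f_{j+1}$ is added to $h_j$. Then $\tilde\beta=f_0$. The algorithm uses at most
$$
N_\ell=\sum_j\lceil\gamma_jD_j\rceil+2\sum_{i,j}\big\lceil t_{ij}D_\ell+c_{ij}\Phi_i^2v_{ij}\big\rceil
\qquad\text{and}\qquad M_\ell=\sum_{i\le j}M_{ij}
$$
points of $\X_p$ and $\X_q$, respectively.

\section{Auxiliary statements and assumptions}

Theorems \ref{th_up} and \ref{th_down} hold for general $\phi,d,D$. Explicit orders are computed in the power scale.

\begin{assumption}\label{as}
Condition (\ref{source}) holds with $\phi(t)=t^s$, and $d(t)=c_0t^{-b}$, $D(t)=c_0t^{-\theta}$, where $0<s\le1$, $s+\tau>0$, $0<b\le\theta\le1$, $c_0\ge4$ and $\varkappa\ge10$.
\end{assumption}

The kernel condition of \cite[Assumption 3.1]{MS} with $\zeta(t)=t^r$, $0<r<\frac12$, gives $b=\theta=1-2r$ by \cite[Lemma 3.2]{MS}. We put $\Delta=(\theta-2s)_+(1-b/\theta)$ and
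\begin{equation}\label{exps}
\begin{aligned}
\nu_p&=2s+\max\{2\tau,\ b+\Delta\},&\qquad \nu&=\max\{2s+2\tau,\ 2s+2b,\ 2\tau+b\},\\
\nu_q&=2s+\max\{2\tau,\ b+\Delta/2\},& \nu_*&=\theta+b+b(2s-b)_+/\theta .
\end{aligned}
\end{equation}
The letters $C,c$ stand for positive constants that depend only on $s,\tau,b,\theta,c_0,\varkappa$. We write $\Lambda=\log\frac2\delta$, $A_j=T+\alpha_jI$ and $|f|_j=\|A_j^{1/2}f\|$. Clearly,
\begin{equation}\label{basic}
\|Jf\|\le|f|_j\le|f|_{j-1},\qquad |f(x)|\le\sqrt{D_j}\,|f|_j,\qquad\|A_j^{-1/2}J^*\|\le1 .
\end{equation}

We need three known results.

\begin{proposition}[{a consequence of \cite[Theorem 3.4]{Pin}}]\label{vec}
Let $\xi_k$ be finitely many independent random elements of a separable Hilbert space with $\|\xi_k\|\le B$ and $\sum\E\|\xi_k\|^2\le V$. Then $\|\sum(\xi_k-\E\xi_k)\|\le\sqrt{2Vt}+2Bt$ with probability at least $1-2e^{-t}$.
\end{proposition}

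\begin{proposition}[{\cite[Theorem 7.7.1]{Tropp}; see \cite{Min} for Hilbert spaces}]\label{op}
Let $Y_k$ be finitely many independent centered self-adjoint Hilbert--Schmidt operators with $\|Y_k\|\le B$ and $\sum\E Y_k^2\preceq V$, where $V\ne0$ has finite trace. For $\rho\ge\|V\|^{1/2}+B/3$,
$$
\mathbb P\Big(\Big\|\sum Y_k\Big\|>\rho\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{\rho^2/2}{\|V\|+B\rho/3}\Big).
$$
\end{proposition}

\begin{proposition}[{row selection theorem of \cite{CNW}}]\label{prune}
Let $a_k$ be finitely many vectors with $\|\sum a_k\otimes a_k\|\le1$ and $\sum\|a_k\|^2\le B$, where $B\ge1$, and let $\rho\in(0,1)$. One can compute in polynomial time numbers $\chi_k\ge0$, at most $CB/\rho^2$ of them nonzero, such that $\|\sum(\chi_k-1)a_k\otimes a_k\|\le\rho$.
\end{proposition}

\begin{lemma}\label{centers}
With probability at least $1-\delta/4$, every level $j$ has at most $17\gamma_jd_j$ centers and
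\begin{equation}\label{close}
\|A_j^{-1/2}(T_j-T)A_j^{-1/2}\|\le w_j^2 .
\end{equation}
Using only the Gram matrix of these centers, one can prune each $T_j$ to at most $Cw_j^{-4}d_j$ centers so that the statement remains true.
\end{lemma}

\begin{lemma}\label{G}
If (\ref{close}) holds, then $G_j\succeq0$ and
$$
\|A_j^{1/2}G_jA_j^{1/2}\|\le\tfrac{16}{15},\qquad
\|A_j^{1/2}(I-P_j)J^*\|\le\tfrac{16}{15}w_j\alpha_j,\qquad
\|J(G_j-A_j^{-1})A_j^{1/2}\|\le\tfrac43w_j .
$$
\end{lemma}

\begin{lemma}\label{noise}
Given everything computed earlier, each of the following holds with probability at least $1-\delta w_j/4$.

(i) If $|h_i|_i\le\Phi_i$ for all $i$, then $\|A_j^{-1/2}(\mathcal T_j(f)-Tf)\|\le\eps_j/2$, and the $i$-th mean in $\mathcal T_j(f)$ retains at most $C(t_{ij}D_\ell+c_{ij}\Phi_i^2d_j)$ points.

(ii) If $|h_i|_i\le\Phi_i$ for $i<j$ and $\|\beta-Jg_{j-1}\|\le\Phi_j$, then $\|A_j^{-1/2}(y_j-y)\|\le\eps_j/2$, and $y_j$ retains at most $C(M_{jj}+\sum_{i<j}c_{ij}\Phi_id_j)$ points.
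\end{lemma}

\begin{lemma}\label{sizes}
Let Assumption \ref{as} hold. Suppose that $2\tau>\theta$, or that none of the relations
\begin{equation}\label{border}
2s=\theta>b,\qquad 2\tau=b+\Delta,\qquad 2\tau=b+\Delta/2
\end{equation}
is true. Then $N_\ell\le C\Lambda\alpha^{-\nu_p}$ and $M_\ell\le C\Lambda\alpha^{-\nu_q}$. Otherwise these bounds hold with an extra factor $(\ell+1)^C$.
\end{lemma}

The four lemmas are proved in Appendix A. Let $\Omega$ be the event that the conclusion of Lemma \ref{centers} holds and that the implications of Lemma \ref{noise} are true at every step of the algorithm. On each level, (i) is used at most twice and (ii) once. Hence $\mathbb P(\Omega)\ge1-\delta$.

In the corollaries we take the largest $\ell$ for which the bounds of Lemma \ref{sizes} do not exceed $N$ and $M$. If there is no such $\ell$, we put $\tilde\beta=0$, whose error is at most $\varkappa$.

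\section{Case $\beta\in\HK$}

In this case the metrics of interest are those of $\HK$ and $L_{2,p}$, and the upward sweep is enough. We do not assume $\beta\in\HK$ in the next theorem, since it is needed again in Section 5.

\begin{theorem}\label{th_up}
Let (\ref{source}) hold, $N\ge N_\ell$ and $M\ge M_\ell$. On $\Omega$, for $j=0,\dots,\ell$,
\begin{equation}\label{incr}
|g_j-g_{j-1}|_j\le4\varkappa\phi_j,\qquad\|\beta-Jg_j\|\le2\varkappa\phi_j .
\end{equation}
If $\tau\le0$, then on $\Omega$ also $\|\beta-J\tilde\beta\|_\tau\le2\varkappa\,\alpha^\tau\phi(\alpha)$.
\end{theorem}

\begin{proof}
{\bf Step 1 (Tikhonov approximations).} Let $\beta_j=A_j^{-1}y=J^*(L+\alpha_jI)^{-1}\beta$ and $\beta_{-1}=0$. By (\ref{qual}),
\begin{equation}\label{bias}
\|\beta-J\beta_j\|=\alpha_j\|(L+\alpha_jI)^{-1}\beta\|\le\varkappa\phi_j .
\end{equation}
For $j\ge1$ we have $\beta_j-\beta_{j-1}=\alpha_jA_j^{-1}J^*(L+\alpha_{j-1}I)^{-1}\beta$. By (\ref{basic}) and (\ref{bias}), $|\beta_j-\beta_{j-1}|_j\le\varkappa\phi_j$. This is also true for $j=0$, because $|\beta_0|_0\le\|\beta\|\le\varkappa$.

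{\bf Step 2 (Induction).} We prove (\ref{incr}) together with $|g_j-\beta_j|_j\le\varkappa\phi_j$. Assume these bounds on all levels below $j$. Since $\phi_{j-1}\le2\phi_j$ for $j\ge1$, and $g_{-1}=\beta_{-1}$, Step 1 gives
$$
|g_{j-1}-\beta_j|_j\le3\varkappa\phi_j .
$$
The hypotheses of Lemma \ref{noise} hold, so $\xi_j=y_j-y-\mathcal T_j(g_{j-1})+Tg_{j-1}$ satisfies $\|A_j^{-1/2}\xi_j\|\le\eps_j\le\varkappa\phi_j/4$. From (\ref{up}), $y=A_j\beta_j$ and $P_j\beta_j=G_j(T_j+\alpha_jI)\beta_j$ we obtain
$$
g_j-\beta_j=G_j(T_j-T)(g_{j-1}-\beta_j)+G_j\xi_j-(I-P_j)J^*(L+\alpha_jI)^{-1}\beta .
$$
Now (\ref{close}), Lemma \ref{G}, (\ref{bias}) and $w_j\le\frac14$ yield
$$
|g_j-\beta_j|_j\le\tfrac{16}{15}\big(\tfrac3{16}+\tfrac14+\tfrac14\big)\varkappa\phi_j\le\varkappa\phi_j ,
$$
and (\ref{incr}) follows by the triangle inequality.

{\bf Step 3 (Estimation for $\tau\le0$).} By (\ref{qual}) with $\psi(t)=t^\tau\phi(t)$ we have $\|\beta-J\beta_\ell\|_\tau\le\varkappa\alpha^\tau\phi(\alpha)$. Since $t^{\tau+1/2}\le\alpha^\tau(t+\alpha)^{1/2}$, we also have $\|J(g_\ell-\beta_\ell)\|_\tau\le\alpha^\tau|g_\ell-\beta_\ell|_\ell\le\varkappa\alpha^\tau\phi(\alpha)$.
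\end{proof}

\begin{corollary}\label{cor_H}
Let Assumption \ref{as} hold with $s>\frac12$. For $\tau=-\frac12$ and $\tau=0$, respectively, with probability at least $1-\delta$,
$$
\|\beta-\tilde\beta\|_{\HK}\le C(\Lambda/n)^{\frac{s-1/2}{2s+b}},\qquad
\|\beta-\tilde\beta\|_{L_{2,p}}\le C(\Lambda/n)^{\frac{s}{2s+b}} .
$$
\end{corollary}

\begin{proof}
Here $\Delta=0$, $\nu_p=\nu_q=2s+b$, and no relation in (\ref{border}) holds. Thus $\alpha\le C(\Lambda/n)^{1/(2s+b)}$, and Theorem \ref{th_up} applies.
\end{proof}

\begin{remark}
In our notation, \cite[Corollary 4.4]{MS} gives these orders with $\theta$ in place of $b$ and with the factor $\Lambda^2$. Corollary \ref{cor_H} allows $\theta=1$, so it needs no source condition on the kernel. Dependence on the effective dimension was known for methods without subsampling, see \cite{Zel}. We show in Section 6 that it is reached here with the least possible order of cost.
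\end{remark}

\section{Case $\beta\in L_{2,p}\setminus\HK$}

We turn to the weak metrics. The fine levels of the upward sweep use few observations, so $g_\ell$ has too much noise at low frequencies. The downward sweep removes this noise. The next theorem also holds for $\beta\in\HK$.

\begin{theorem}\label{th_down}
Let $0<\tau\le\frac12$, let (\ref{source}) hold, $N\ge N_\ell$ and $M\ge M_\ell$. On $\Omega$,
$$
\|\beta-J\tilde\beta\|_\tau\le31\varkappa\,\alpha^\tau\phi(\alpha),\qquad\|\beta-J\tilde\beta\|_{L_{2,p}}\le4\varkappa\,\phi(\alpha).
$$
\end{theorem}

\begin{proof}
Put $r_j=\beta-Jf_j$, $E_j=I-JG_jJ^*$ and $\xi'_j=y_j-y-\mathcal T_j(f_{j+1})+Tf_{j+1}$. By (\ref{down}),
\begin{equation}\label{rec}
f_j-f_{j+1}=G_j(J^*r_{j+1}+\xi'_j),\qquad r_j=E_jr_{j+1}-JG_j\xi'_j .
\end{equation}
Lemma \ref{G} gives $0\preceq JG_jJ^*\preceq\frac{16}{15}I$, so $\|E_j\|\le1$.

{\bf Step 1 (Estimation in the metric of $L_{2,p}$).} We show by downward induction that
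\begin{equation}\label{xi}
\|A_j^{-1/2}\xi'_j\|\le\eps_j,\qquad|f_j-f_{j+1}|_j\le4\varkappa\phi(\alpha).
\end{equation}
Assume this on the levels $j+1,\dots,\ell-1$. With (\ref{incr}), it shows that the components of $f_{j+1}$ satisfy $|h_i|_i\le\Phi_i$. Lemma \ref{noise}(i) and the bound for $y_j-y$ from the upward sweep give the first inequality. Since $\eps_i\le w_i\phi(\alpha)$, relation (\ref{rec}) gives
$$
\|r_k\|\le\|r_\ell\|+\tfrac{16}{15}\sum_i\eps_i\le3.1\,\varkappa\phi(\alpha),\qquad k\ge j .
$$
Hence $|f_j-f_{j+1}|_j\le\frac{16}{15}(\|r_{j+1}\|+\eps_j)\le4\varkappa\phi(\alpha)$. This proves (\ref{xi}) and the bound in $L_{2,p}$.

{\bf Step 2 (Products of the operators $E_j$).} Let $\Psi_0=L^\tau$ and $\Psi_j=L^\tau E_0\cdots E_{j-1}$. We claim that
\begin{equation}\label{prod}
\|\Psi_j\|\le10\,\alpha_j^\tau .
\end{equation}
The operators $F_i=I-JA_i^{-1}J^*=\alpha_i(L+\alpha_iI)^{-1}$ are commuting contractions, and $\|L^aF_i\|\le\alpha_i^a$ for $0\le a\le1$. For $j\ge1$, telescoping gives
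$$
\Psi_j=L^\tau F_0\cdots F_{j-1}-\sum_{i<j}\Psi_i\,\big[J(G_i-A_i^{-1})A_i^{1/2}\big]\,\big[A_i^{-1/2}J^*F_{i+1}\cdots F_{j-1}\big].
$$
The norm of the last bracket is at most $(\alpha_{j-1}/\alpha_i)^{1/2}\le(\alpha_{j-1}/\alpha_i)^\tau$. For $i=j-1$ this is (\ref{basic}), and for $i<j-1$ it follows from $\|J^*F_{j-1}\|\le\alpha_{j-1}^{1/2}$. By Lemma \ref{G}, the numbers $z_j=\alpha_j^{-\tau}\|\Psi_j\|$ therefore satisfy $z_0\le1$ and
$$
z_j\le\sqrt2\Big(1+\tfrac43\sum_{i<j}w_iz_i\Big).
$$
The discrete Gronwall inequality gives $z_j\le\sqrt2\exp(4\sqrt2/3)<10$.

{\bf Step 3 (Estimation in the weak metric).} Iterating (\ref{rec}), we get $L^\tau r_0=\Psi_\ell r_\ell-\sum_{j<\ell}\Psi_jJG_j\xi'_j$. By (\ref{incr}), (\ref{xi}) and (\ref{prod}),
$$
\|r_0\|_\tau\le20\varkappa\,\alpha^\tau\phi(\alpha)+11\sum_j\alpha_j^\tau\eps_j\le31\varkappa\,\alpha^\tau\phi(\alpha).\qedhere
$$
\end{proof}

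\begin{corollary}\label{cor_L}
Let Assumption \ref{as} hold. If $\theta<1$ and $\tau=\frac12$, then with probability at least $1-\delta$
\begin{equation}\label{param}
\|J^*(\beta-J\tilde\beta)\|_{\HK}\le C\Big(\frac1{\sqrt N}+\frac1{\sqrt M}\Big)\log^{1/2}\frac2\delta .
\end{equation}
If $\tau=0$, and $2s\ne\theta$ or $b=\theta$, then with probability at least $1-\delta$
$$
\|\beta-J\tilde\beta\|_{L_{2,p}}\le C(\Lambda/N)^{\frac{s}{2s+b+\Delta}}+C(\Lambda/M)^{\frac{s}{2s+b+\Delta/2}} .
$$
\end{corollary}

\begin{proof}
By Lemma \ref{sizes}, $\alpha\le C(\Lambda/N)^{1/\nu_p}+C(\Lambda/M)^{1/\nu_q}$. In the first case $\nu_p=\nu_q=2s+1$, because $b+\Delta\le\theta$. Apply Theorems \ref{th_down} and \ref{th_up}.
\end{proof}

\begin{remark}
In the weak metric, \cite[Corollary 5.3]{MS} has the power $\frac{2s+1}{2s+1+\theta}$ of $N^{-1/2}+M^{-1/2}$, while (\ref{param}) has the power $1$. For $b=\theta$, our order in $L_{2,p}$ is the one stated there. However, \cite[Theorem 5.2]{MS} requires $\N(\alpha)\le N\alpha$, which can fail for the corresponding $\alpha$ when $s$ is small. We do not need this restriction.
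\end{remark}

\section{Computational Cost}

To speak about optimal cost we fix a class of methods. A \emph{subsampling method} knows $\X$, $\K$ and the constants of Assumption \ref{as}. It may be randomized and adaptive, and it has two kinds of access to the data.
\begin{itemize}
\item It may request a value $\K(x,x')$, where each argument is a sample point given by its number, or any point of $\X$.
\item It may declare a sample point to be a center. That point then becomes completely known.
\end{itemize}
The output is any function determined by the information obtained. The \emph{cost} is the number of requested values plus the square of the number of centers. The second term is the size of the Gram matrix of the centers, which Nystr\"om methods form in any case. The methods of \cite{Kan,Ng,MS} and the algorithm of Section 2.3 belong to this class.

\begin{theorem}\label{th_cost}
Let Assumption \ref{as} hold, $2s\ne b$ and $\tau\ne b$. On $\Omega$ the following is true.

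(a) With pruning, the cost of $\tilde\beta$ is at most $C\Lambda^2\big(\alpha^{-\nu}+(\ell+1)^C\alpha^{-\nu_*}\big)$.

(b) Without pruning, the total number of kernel values and arithmetic operations is at most $C\Lambda^3\big((\ell+1)\alpha^{-\nu}+(\ell+1)^C\alpha^{-\theta-2b}\big)$. If $2s>b$ and $\tau>b$, the factor $\ell+1$ in the first term can be dropped.

If $2s=b$ or $\tau=b$, both bounds hold with an extra factor $(\ell+1)^C$.
\end{theorem}

\begin{proof}
Since $w_j^{-1}\le4(1+j)^2$ and $w_j^{-1}\le4(1+\ell-j)^2$, for fixed $k$ and $a\neq0$ we have
\begin{equation}\label{geo}
\sum_jw_j^{-k}\alpha_j^a\le C_{k,a}\max\{1,\alpha^a\}.
\end{equation}
For $a=0$ the sum is at most $C_k(\ell+1)^{2k+1}$.

(a) Put $m_j=Cw_j^{-4}d_j$. By Appendix C, a value $h_i(x)$ costs at most $Cm_i$, and a point retained on level $j$ costs at most $m_j$. The selection of centers, their Gram matrices and the terms containing $t_{ij}D_\ell$ together contribute at most $C\Lambda^2(\ell+1)^C\alpha^{-\theta-b}$, and $\theta+b\le\nu_*$. By Lemma \ref{noise}, the rest is at most
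$$
C\sum_{i,j}c_{ij}\big(\phi_i^2v_{ij}m_i+\phi_id_jm_j\big)+C\sum_{i\le j}M_{ij}m_i .
$$
We have $M_{ij}\le Cc_{ij}(\phi_i^2v_{ij}+d_j)$ by the inequality of the means. Since $w_{ij}\ge\frac23w_i$, we have $c_{ij}\le C\Lambda\alpha^{-2s-2\tau}(w_iw_j)^{-3}\alpha_j^{2\tau}$. Also $\sum_iw_i^{-3}\phi_i\le C$, and $\sum_{i\le j}w_i^{-7}d_i\le Cw_j^{-7}d_j$ because $w_j/w_i\le(1+|i-j|)^2$. So the rest is at most $C\Lambda\alpha^{-2s-2\tau}(S_1+S_2)$, where
$$
S_1=\sum_jw_j^{-10}\alpha_j^{2\tau-2b},\qquad S_2=\sum_{i,j}(w_iw_j)^{-7}\alpha_j^{2\tau}\alpha_i^{2s-b}v_{ij}.
$$
By (\ref{geo}), $S_1\le C\max\{1,\alpha^{2\tau-2b}\}$. This gives the exponents $2s+2\tau$ and $2s+2b$.

If $2s<b$, then $v_{ij}\le D_j$ and (\ref{geo}) give $S_2\le C\alpha^{2s-b}\big(1+(\ell+1)^C\alpha^{2\tau-\theta}\big)$. This gives the exponents $2\tau+b$ and $\theta+b=\nu_*$.

If $2s>b$, put $\kappa=\min\{1,(2s-b)/\theta\}$ and $a=\theta-\kappa(\theta-b)$. From $v_{ij}\le D_j^{1-\kappa}(d_jD_i)^\kappa$ we get $\alpha_i^{2s-b}v_{ij}\le C\alpha_j^{-a}$. For $i\ge j$ the left-hand side decreases geometrically in $i$. Therefore
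$$
S_2\le C\sum_j(1+j)^C\alpha_j^{2\tau-a}\le C\big(1+(\ell+1)^C\alpha^{2\tau-a}\big).
$$
It remains to note that $2s+a=\nu_*$ if $\kappa<1$, and $2s+a=2s+b<\nu$ if $\kappa=1$. If $2s=b$ or $\tau=b$, use the bound for a zero exponent in place of (\ref{geo}).

(b) Now $m_j=17\gamma_jd_j\le C\Lambda(1+j)w_j^{-5}d_j$, which adds a factor $C\Lambda(\ell+1)$ to the estimates of $S_1$ and $S_2$. If $2s>b$ and $\tau>b$, those estimates already allow any fixed powers of $1+i$ and $1+j$, so only $C\Lambda$ is added. By Appendix C, the arithmetic consists of $O(1)$ operations per kernel value and of $C\sum_j(m_j^3+\gamma_jD_jm_j^2)\le C\Lambda^3(\ell+1)^C\alpha^{-\theta-2b}$ further operations. Finally, the exponent $\nu_*$ arose from $S_2$ only when $2s-b<\theta$, and then $\nu_*\le\theta+2b$.
\end{proof}

Let $e_\tau(N,M,Q)$ be the infimum of all $\eps$ with the following property. For every kernel there is a subsampling method of cost at most $Q$ whose error in $\|\cdot\|_\tau$ exceeds $\eps$ with probability at most $1/40$, for all $p,q$ satisfying Assumption \ref{as}.

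\begin{theorem}\label{th_low}
For all parameters allowed in Assumption \ref{as} and all $N,M,Q\ge1$,
$$
e_\tau(N,M,Q)\ge c\Big(N^{-\frac{s+\tau}{\nu_p}}+M^{-\frac{s+\tau}{\nu_q}}+Q^{-\frac{s+\tau}{\nu}}\Big).
$$
The first two terms bound the error of arbitrary estimators, whatever their cost.
\end{theorem}

We prove Theorem \ref{th_low} in Appendix B. Together with the upper bounds it gives the main result.

\begin{corollary}\label{main}
Let $\nu_*<\nu$. This holds, in particular, if $b=\theta$, or $2s\ge\theta$, or $2\tau>\theta$. If $2s\ne b$, $\tau\ne b$, and $2\tau>\theta$ or no relation in (\ref{border}) holds, then
$$
e_\tau(N,M,Q)\asymp N^{-\frac{s+\tau}{\nu_p}}+M^{-\frac{s+\tau}{\nu_q}}+Q^{-\frac{s+\tau}{\max\{2s+2\tau,\ 2s+2b,\ 2\tau+b\}}},
$$
and this order is attained by the algorithm of Section 2.3 with pruning. In the excluded borderline cases the same is true up to logarithmic factors.
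\end{corollary}

\begin{proof}
Take $\delta=1/40$ and the largest $\ell$ for which the bounds of Lemma \ref{sizes} and Theorem \ref{th_cost}(a) do not exceed $N$, $M$ and $Q$. Return $0$ if there is no such $\ell$, or if the budget is about to be exceeded, which happens only outside $\Omega$. Then Theorems \ref{th_up}, \ref{th_down} and \ref{th_low} give the claim.

To check the sufficient conditions, note that $\nu_*\le\theta+\max\{b,2s\}$. This is less than $\nu$ if $b=\theta$ or $2\tau>\theta$. If $2s\ge\theta$, then $2s+2b-\nu_*=\big(b^2+(\theta-b)(2s-\theta)\big)/\theta>0$.
\end{proof}

\begin{corollary}
Let $\tau=\frac12$, $\theta<1$, $2s\ne b$ and $b\ne\frac12$. The cost necessary and sufficient for an error of order $n^{-1/2}$ has the order (\ref{intro}). If $b<\min\{\frac12,2s\}$ and $\theta+2b<2s+1$, then for fixed $\delta$ the bound (\ref{param}) is reached with $O(n)$ kernel values and $O(n)$ arithmetic operations.
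\end{corollary}

\begin{proof}
Apply Corollary \ref{main} and Theorem \ref{th_cost}(b) with $\alpha\asymp n^{-1/(2s+1)}$.
\end{proof}

\begin{remark}
Let $N=M=n$ and $b=\theta$. For $s=\frac14$ and $\theta=\frac13$, the estimates of \cite{MS} give the weak error $n^{-9/22}$ with $n^{15/11}\log^2n$ operations. We obtain the error $n^{-1/2}$ with $O(n)$ operations. In $\HK$ and $L_{2,p}$, where $\alpha\asymp n^{-1/(2s+\theta)}$, the operation count of \cite{MS} is $\alpha^{-2s-3\theta}$ and ours is $\alpha^{-2s-2\theta}+\alpha^{-3\theta}$, both up to logarithms.
\end{remark}

\begin{remark}\label{gap}
The inequality $\nu_*>\nu$ is possible only if $b<\theta$, $2s<\theta$ and $2\tau<\theta$. In that range our sample sizes are still of optimal order (up to logarithms under (\ref{border})), but we only know that the optimal exponent of the cost lies in $[\nu,\nu_*]$. The number of arithmetic operations is shown to be optimal up to logarithms only when $\theta+2b\le\nu$. The lower bounds concern the worst kernel in the class, so they do not exclude faster algorithms for special kernels. As in \cite{MS}, the parameters are chosen a priori.
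\end{remark}

\section{Conclusion}

Two sweeps of regularized Nystr\"om steps recover the Radon-Nikodym derivative with the optimal order of accuracy, inside and outside the RKHS. In the range of Corollary \ref{main} they also use the optimal order of kernel values. In the weak metric the accuracy is parametric, and for smooth enough kernels it is reached in linear time. The exact cost for $\nu_*>\nu$ and an a posteriori choice of the parameters remain open.

\appendix
\section{Appendix. Proof of Auxiliary Statements}

The summands $\xi_k=\mathbf 1\{k\le u(x_k)\}F(x_k)/u(x_k)$ of a thinned mean are independent. Summation over $k$ under the integral gives
\begin{equation}\label{thin}
\sum_k\E\xi_k=\int F\,dp,\qquad\sum_k\E\|\xi_k\|^2=\int\frac{\|F\|^2}{u}\,dp .
\end{equation}
The number $Z$ of retained points is a sum of independent indicators with mean $\int u\,dp$. Hence $\E e^Z\le\exp(2\int u\,dp)$, and
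\begin{equation}\label{count}
\mathbb P\Big(Z>2\int u\,dp+t\Big)\le e^{-t}.
\end{equation}
The same holds for $q$.

\medskip\noindent
{\bf Proof of Lemma \ref{centers}.} Condition on the earlier levels and assume (\ref{close}) for them. Then
$$
\tfrac13\N_x(\alpha_j)\le\widehat\N_x\le2\N_x(\alpha_j).
$$
For $j\ge1$ this follows from $\frac{15}{16}A_j\preceq T_{j-1}+\alpha_{j-1}I\preceq\frac{17}8A_j$, and for $j=0$ from $A_0\preceq2I\preceq2A_0$. Hence $u_j(x)\ge\gamma_j\N_x(\alpha_j)$ and $\int u_j\,dp\le8\gamma_jd_j$. By (\ref{count}), there are more than $17\gamma_jd_j$ centers with probability at most $e^{-\gamma_j}\le\delta w_j/8$.

The summands $W_k$ of $A_j^{-1/2}T_jA_j^{-1/2}$ satisfy $0\preceq W_k\preceq\gamma_j^{-1}I$ and $\sum\E W_k=A_j^{-1}T$. Apply Proposition \ref{op} to $Y_k=W_k-\E W_k$ with $B=\gamma_j^{-1}$, $\rho=w_j^2/3$ and $V=\gamma_j^{-1}(A_j^{-1}T+\Pi)$, where $\Pi$ is any orthogonal projector of rank one. Here $1\le\gamma_j\|V\|\le2$, $\tr V/\|V\|\le2d_j$ and $\gamma_j\rho^2>31$. Thus $\|A_j^{-1/2}(T_j-T)A_j^{-1/2}\|\le\rho$, except with probability $16d_j\exp(-\gamma_j\rho^2/5)=\delta w_j/8$.

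For pruning, write $T_j=\sum\omega_k\K_{z_k}\otimes\K_{z_k}$ and $a_k=\sqrt{\omega_k}\,(T_j+\alpha_jI)^{-1/2}\K_{z_k}$. The inner products of the $a_k$ are determined by the weights and the Gram matrix of the centers. We have $\sum a_k\otimes a_k\preceq I$ and $\|a_k\|^2\le((1-\rho)\gamma_j)^{-1}$, so $\sum\|a_k\|^2\le18d_j$. Replace $\omega_k$ by $\chi_k\omega_k$, with $\chi_k$ from Proposition \ref{prune}. The left-hand side of (\ref{close}) is then at most $\rho+\rho(1+\rho)\le w_j^2$. Summing the failure probabilities over $j$ completes the proof. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{G}.} We drop the index $j$ from $A_j,G_j,P_j,w_j$ and put $\hat A=T_j+\alpha_jI$. By (\ref{close}), $(1-w^2)A\preceq\hat A\preceq(1+w^2)A$, where $w\le\frac14$. Since $P$ commutes with $\hat A$, we have $0\preceq G\preceq\hat A^{-1}\preceq\frac{16}{15}A^{-1}$. This is the first bound.

If $Pf=0$, then $T_jf=0$, so $(1-w^2)\langle Af,f\rangle\le\alpha_j\|f\|^2$. Hence
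$$
\|A^{1/2}(I-P)\|^2\le\frac{\alpha_j}{1-w^2},\qquad\|J(I-P)\|^2\le\frac{w^2\alpha_j}{1-w^2},
$$
which gives the second bound.

Finally, $G-A^{-1}=(\hat A^{-1}-A^{-1})-\alpha_j^{-1}(I-P)$ and $\|A^{1/2}(\hat A^{-1}-A^{-1})A^{1/2}\|\le\frac{16}{15}w^2$. So the third norm is at most $\frac{16}{15}(w^2+w)\le\frac43w$. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{noise}.} Write $\N_x=\N_x(\alpha_j)$. By (\ref{basic}), $\|Jh_i\|\le\Phi_i$ and $h_i(x)^2\le\Phi_i^2D_i$. In particular,
\begin{equation}\label{cap}
\min\{d_jh_i(x)^2,\Phi_i^2v_{ij}\}=\min\{d_jh_i(x)^2,\Phi_i^2D_j\}.
\end{equation}

(i) For $F(x)=h_i(x)A_j^{-1/2}\K_x$, relation (\ref{cap}) gives
$$
\frac{\|F(x)\|^2}{u_{ij}(x)}\le\frac1{c_{ij}}\max\Big\{\frac{\N_x}{d_j},\frac{h_i(x)^2}{\Phi_i^2}\Big\}\le\frac{D_\ell}{c_{ij}} .
$$
By (\ref{thin}) and $u_{ij}\ge t_{ij}D_\ell$, Proposition \ref{vec} applies with $V=2/c_{ij}$, $B=(c_{ij}t_{ij})^{-1/2}$ and $t=t_{ij}$. The deviation of the $i$-th mean is at most $4\sqrt{t_{ij}/c_{ij}}=w_{ij}\eps_j/2$. The number of retained points is bounded by (\ref{count}). These statements fail with probability at most $3e^{-t_{ij}}=\delta w_jw_{ij}/4$. Now sum over $i$.

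(ii) Take $F(x)=A_j^{-1/2}\K_x$ and $t=t_{0j}=\min_it_{ij}$. We have $\beta\le|\beta-g_{j-1}|+\sum_{i<j}|h_i|$. For every $h\in L_{2,p}$, the Cauchy--Schwarz inequality gives $\int|h|\N_x\,dp\le\|h\|\sqrt{d_jD_j}$. By (\ref{cap}),
$$
u'_j\ge c_{jj}\Phi_j\sqrt{d_jD_j},\qquad u'_j\ge c_{ij}\min\big\{d_j|h_i|,\ \Phi_i\sqrt{d_jD_j}\big\}\quad(i<j).
$$
Consequently,
$$
\int\frac{\N_x}{u'_j}\,\beta\,dp\le\frac1{c_{jj}}+\sum_{i<j}\frac2{c_{ij}}\le\frac{\eps_j^2}{32t},\qquad
\frac{\|F(x)\|}{u'_j(x)}\le\frac1{c_{jj}\Phi_j}\le\frac{\eps_j}{64t}.
$$
Proposition \ref{vec} bounds the deviation by $\eps_j/4+\eps_j/32$. For the number of retained points use (\ref{count}), the bound $\int|h_i|\,dq\le\varkappa\Phi_i$, and $t\le M_{jj}$. The failure probability is at most $3e^{-t}\le\delta w_j/4$. \qed

\medskip\noindent
{\bf Proof of Lemma \ref{sizes}.} The terms $\gamma_jD_j$, $t_{ij}D_\ell$ and the rounding contribute at most $C\Lambda(\ell+1)^C\alpha^{-\theta}$ to $N_\ell$. This is admissible, since $\nu_p\ge2s+b+\Delta>\theta$. Rounding at most doubles $M_{ij}$, because $c_{ij}\Phi_i\ge1$ for $i\le j$. Put $a_{ij}=\alpha_i^{2s}v_{ij}$. Up to the factor $C\Lambda\alpha^{-2s-2\tau}$, it remains to estimate
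$$
\sum_jw_j^{-3}\alpha_j^{2\tau}\sum_iw_{ij}^{-3}a_{ij}\qquad\text{and}\qquad\sum_jw_j^{-3}\alpha_j^{2\tau}\sum_iw_{ij}^{-3}\sqrt{d_ja_{ij}} .
$$
If $2\tau>\theta$, both sums are bounded, by $v_{ij}\le D_j$ and (\ref{geo}).

In general, $a_{ij}\asymp\alpha_j^{-b}\alpha_i^{2s-\theta}$ for $i\le i_j$ and $a_{ij}\asymp\alpha_j^{-\theta}\alpha_i^{2s}$ for $i\ge i_j$, where $\alpha_{i_j}\asymp\alpha_j^{1-b/\theta}$. Hence
$$
a_{ij}\le C\,2^{-c|i-i^*|}\alpha_j^{-b-\Delta},
$$
where $i^*=i_j$ if $2s<\theta$, and $i^*=0$ if $2s>\theta$ or $b=\theta$. Since $w_{ij}^{-1}\le6(1+|i-i^*|)^2$, the inner sums are at most $C\alpha_j^{-b-\Delta}$ and $C\alpha_j^{-b-\Delta/2}$. Now apply (\ref{geo}). In the cases (\ref{border}) we still have $a_{ij}\le C\alpha_j^{-b-\Delta}$, and we bound each inverse weight by $C(\ell+1)^2$. \qed

\section{Appendix. Proof of Theorem \ref{th_low}}

{\bf Step 1 (A family of problems).} Let $\vartheta\in\{b,\theta\}$, $0<\lambda\le1$ and $k=\lfloor\lambda^{-\vartheta}\rfloor\ge\lambda^{-\vartheta}/2$. A point of $\X=\{1,\dots,k\}\times\{\pm1\}$ consists of a \emph{label} and a \emph{sign}. Put
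$$
\K(x,x')=\frac{1+k\lambda\mathbf 1\{x=x'\}}2,\qquad p(i,\pm1)=\frac{1\pm a_i}{2k},\qquad q(i,\pm1)=\frac{1\pm a'_i}{2k},
$$
where $|a_i|,|a'_i|\le\lambda^s/4$. Then $\K(x,x)\le1$. Let $\Pi h=\int h\,dp$ be the projector onto the constants. Since $Lh(x)=\frac12\Pi h+\frac12k\lambda p(x)h(x)$ and $\frac38\le kp(x)\le\frac58$,
\begin{equation}\label{sand}
\tfrac18(\Pi+\lambda I)\preceq L\preceq\tfrac12(\Pi+\lambda I).
\end{equation}
The powers $t^a$, $0<a\le1$, are operator monotone, so $L^a\preceq\Pi+\lambda^aI$. With $\psi_x=\mathbf 1_{\{x\}}/p(x)$ we have $\K_x=J^*\psi_x$, and therefore
$$
\N_x(t)=\langle L(L+tI)^{-1}\psi_x,\psi_x\rangle\le t^{-\vartheta}\langle L^\vartheta\psi_x,\psi_x\rangle\le t^{-\vartheta}\big(1+\lambda^\vartheta/p(x)\big)\le4t^{-\vartheta}.
$$
Further, $(L^{-1}\mathbf 1)(x)=2/((2+\lambda)kp(x))\le3$ and $|\beta-1|\le\frac23\lambda^s$. Thus $\|L^{-s}\beta\|\le3+(8/\lambda)^s\cdot\frac23\lambda^s\le9$. For $\vartheta=b$, Assumption \ref{as} is therefore satisfied.

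Write $\partial_ih=h(i,1)-h(i,-1)$. The variance of $h$ under $p$ is at least $\frac1{4k}\sum_i(1-a_i^2)(\partial_ih)^2$. From (\ref{sand}) and operator monotonicity we obtain
\begin{equation}\label{norms}
\|h\|_\tau^2\ge\frac{\lambda^{2\tau}}{40k}\sum_i(\partial_ih)^2,\qquad\text{and, for }\tau\ge0,\qquad\|h\|_\tau^2\ge\frac18\Big(\int h\,dp\Big)^2 .
\end{equation}

{\bf Step 2 (Information available to a method).} Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs and $0<\eta\le\lambda^s/4$. One of the two measures is \emph{perturbed}: its coefficients are $\eta\sigma_i$. The other is fixed. The labels of all sample points are independent, uniform and independent of $\sigma$.

We give the method additional information. In reply to a request it learns whether the two labels agree. If they do, the sample points involved are \emph{disclosed}, that is, made completely known. A point is also disclosed when it becomes a center, and as soon as it has taken part in at least $k/2$ requests. These replies determine the original ones. Requests with the same sample point in both arguments carry no information and are ignored. Let $R$ be the number of disclosed points of the perturbed sample.

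Consider a request that involves an undisclosed point. Condition on $\sigma$, on the randomness of the method, on all other points and on the past replies. The label of this point is then uniform on a set of more than $k/2$ values, so the labels agree with probability at most $2/k$. Thus agreements disclose at most $4Q/k$ points on average. At most $4Q/k$ points take part in $k/2$ or more requests, and there are at most $\sqrt Q$ centers. Hence
\begin{equation}\label{R}
\E R\le9Q/k\qquad\text{if }k\le\sqrt Q .
\end{equation}

Let $\mathcal D$ consist of the randomness of the method and all the information it has received. Let $(i_m,e_m)$ be the disclosed points of the perturbed sample. Summing over the undisclosed signs, we see that the law of $\mathcal D$ given $\sigma$ has the density $\prod_m(1+\eta\sigma_{i_m}e_m)$ with respect to its law for $\eta=0$. So the $\sigma_i$ are independent given $\mathcal D$. Put $\bar\sigma_i=\E(\sigma_i\mid\mathcal D)$, and let $I(\sigma;\mathcal D)$ be the mutual information. Then
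$$
\frac12\sum_i\E\bar\sigma_i^2\le I(\sigma;\mathcal D)\le\E\sum_m\log(1+\eta\sigma_{i_m}e_m)\le\eta\,\E\sum_m\sigma_{i_m}e_m=\eta^2\,\E R .
$$
The first inequality is Pinsker's. The second holds because mutual information is at most the mean Kullback--Leibler divergence from any fixed law. The equality holds because the disclosure of a point does not depend on its own sign.

Call a label $i$ \emph{uncertain} if $|\bar\sigma_i|\le\frac12$. Suppose that
\begin{equation}\label{small}
\eta^2\,\E R\le k/128 .
\end{equation}
Then the expected number of the other labels is at most $k/16$. So with probability at least $\frac12$ there are $k'\ge7k/8$ uncertain labels. In Steps 3 and 4 we condition on such a $\mathcal D$. The output $f$ of the method is then fixed.

\medskip
{\bf Step 3 (The exponents $2s+2\tau$, $2s+b$ and $2s+2b$).} Let the fixed measure be uniform. Then $\partial_i\beta$ equals $2\eta\sigma_i$ or $-2\eta\sigma_i/(1-\eta^2)$, according to whether $q$ or $p$ is perturbed. For an uncertain label, $|\partial_i(f-\beta)|\ge2\eta$ with conditional probability at least $\frac14$. The number of uncertain labels for which this happens is at most $k'$ and has mean at least $k'/4$. So it is at least $k'/8$ with conditional probability at least $\frac17$. By (\ref{norms}), condition (\ref{small}) implies
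\begin{equation}\label{low}
\mathbb P\big(\|f-\beta\|_\tau\ge\lambda^\tau\eta/10\big)\ge1/14 .
\end{equation}
This probability is an average over $\sigma$, so the same bound holds for some fixed $\sigma$.

Take $\vartheta=b$ and perturb $p$. Since $R\le N$, the choice $\eta=\sqrt{k/(128N)}$ satisfies (\ref{small}). For $\lambda=1$ and for $\lambda=N^{-1/(2s+b)}$ we have $\eta\le\lambda^s/4$, and (\ref{low}) gives the lower bounds $cN^{-1/2}$ and $cN^{-(s+\tau)/(2s+b)}$. Perturbing $q$ gives the same bounds with $M$.

By (\ref{R}), the choice $\eta=k/(36\sqrt Q)$ satisfies (\ref{small}) if $k\le\sqrt Q$. For $\lambda=1$ and for $\lambda=Q^{-1/(2s+2b)}$ we have $k\le\sqrt Q$ and $\eta\le\lambda^s/4$. We obtain the lower bounds $cQ^{-1/2}$ and $cQ^{-(s+\tau)/(2s+2b)}$.

\medskip
{\bf Step 4 (The exponent $2\tau+b$).} This exponent matters only if $2\tau\ge2s+b$, which we now assume. Take
$$
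\vartheta=b,\qquad\lambda=Q^{-1/(2\tau+b)},\qquad a'_i=\varrho:=\lambda^s/4,\qquad a_i=\eta\sigma_i,\qquad\eta=k/(36\sqrt Q).
$$
Then $k\le\sqrt Q$ and $\eta\le\lambda^{\tau-b/2}/36\le\varrho/9$, and (\ref{small}) holds. Moreover,
$$
\partial_i\beta=\frac{2(\varrho-a_i)}{1-a_i^2}\ge\frac{16}9\varrho .
$$
We show that $f$ either misses these oscillations or has the wrong integral.

If $\partial_if<\varrho$ for at least $k/2$ labels, then (\ref{norms}) gives $\|f-\beta\|_\tau\ge c\lambda^{s+\tau}$.

Otherwise the set $U$ of uncertain labels with $\partial_if\ge\varrho$ has at least $3k/8$ elements. Condition also on the $\sigma_i$ with $i\notin U$. Since $\int\beta\,dp=1$,
$$
Z:=\int(f-\beta)\,dp=z+W,\qquad W=\frac\eta{2k}\sum_{i\in U}(\sigma_i-\bar\sigma_i)\,\partial_if,
$$
where $z$ is a constant. We have
$$
\E W^2\ge\frac{\eta^2}{4k^2}\cdot\frac{3k}8\cdot\frac34\varrho^2\ge\frac{ck\lambda^{2s}}Q\ge c\lambda^{2s+2\tau}.
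$$
For $i\in U$ the kurtosis of $\sigma_i$ is $(1+3\bar\sigma_i^2)/(1-\bar\sigma_i^2)\le3$, so $\E W^4\le3(\E W^2)^2$. The Minkowski and Cauchy--Schwarz inequalities give $\E Z^4\le(1+\sqrt3)^2(\E Z^2)^2\le8(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2\ge\frac14\E Z^2\ge\frac14\E W^2$ with conditional probability at least $9/128$. The second bound in (\ref{norms}) then gives $\|f-\beta\|_\tau\ge c\lambda^{s+\tau}$.

Altogether, the error is at least $cQ^{-(s+\tau)/(2\tau+b)}$ with probability at least $9/256>1/40$.

\medskip
{\bf Step 5 (The exponents containing $\Delta$).} Let $\Delta>0$, that is, $2s<\theta$ and $b<\theta$. For $\alpha\in(0,1]$ take the problems of Step 3 with $\vartheta=\theta$, $\lambda=\alpha^{b/\theta}$ and $\eta=\lambda^s/16$. Condition (\ref{small}) holds if $\E R\le\lambda^{-2s-\theta}$.

Put $\pi=\frac12\alpha^{\theta-b}$ and $\Gamma=\pi^{s/\theta-1/2}$, so that $\pi\le\Gamma\pi\le1$. Add a point $o$ to $\X$. On $\X$ define
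$$
p'=\pi p,\qquad q'=\Gamma\pi q,\qquad\K'=\pi^{1/\theta-1}\K,
$$
give the remaining masses to $o$, and put $\K'(o,o)=1$, $\K'(o,x)=0$ for $x\in\X$. Then $L'=\pi^{1/\theta}L\oplus(1-\pi)$, $\beta'=\Gamma\beta$ on $\X$, and $\beta'(o)\le1$. The new problems satisfy Assumption \ref{as}. Indeed, $\|(L')^{-s}\beta'\|^2\le81+1$, $\N'_o\le2$, and
$$
\N'_x(t)=\pi^{-1}\N_x(t\pi^{-1/\theta})\le4t^{-\theta},\qquad t^b\N'(t)\le\tr(L')^b\le1+\pi^{b/\theta}(1+2k\lambda^b)\le4 .
$$

Samples from $p'$ and $q'$ can be simulated by reading, on average, $\pi N$ points from $p$ and $\Gamma\pi M$ points from $q$. An estimator $f'$ of $\beta'$ thus gives the estimator $f=\Gamma^{-1}f'|_{\X}$ of $\beta$. The error of $f'$ in the new problem is at least $\pi^{(s+\tau)/\theta}\|f-\beta\|_\tau$. If (\ref{low}) applies, this is at least $c\alpha^{s+\tau}$ with probability at least $1/14$.

Finally, note that
$$
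2s+b+\Delta=\theta+\frac{2sb}\theta,\qquad 2s+b+\frac\Delta2=(\theta+b)\Big(\frac12+\frac s\theta\Big).
$$
For $\alpha=N^{-1/(2s+b+\Delta)}$ we get $\pi N\le\lambda^{-2s-\theta}$, and we perturb $p$. For $\alpha=M^{-1/(2s+b+\Delta/2)}$ we get $\Gamma\pi M\le\lambda^{-2s-\theta}$, and we perturb $q$. This gives the two remaining lower bounds. The bounds in $N$ and $M$ did not use the budget $Q$, so they hold for all estimators. \qed

\section{Appendix. Explanation to (\ref{up}) and (\ref{down})}

Let $T_j=\sum_{k=1}^m\omega_k\K_{z_k}\otimes\K_{z_k}$ with $\omega_k>0$. Put $\mathbf W=\operatorname{diag}(\omega_k)$, let $\mathbf K$ be the Gram matrix of the centers, and let $\mathbf f=(f(z_k))_k$ for $f\in\HK$. In terms of the functions $\K_{z_k}$, the projection $P_jf$ has the coefficients $\mathbf K^+\mathbf f$, and $T_j$ acts on coefficients as $\mathbf W\mathbf K$. Therefore
$$
G_jf=\sum_k\mathbf c_k\K_{z_k},\qquad\mathbf c=(\mathbf W\mathbf K+\alpha_jI)^{-1}\mathbf K^+\mathbf f .
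$$
With $\mathbf k_x=(\K(z_k,x))_k$, the Woodbury identity gives
$$
\langle\K_x,(T_j+\alpha_jI)^{-1}\K_x\rangle=\alpha_j^{-1}\Big(\K(x,x)-\mathbf k_x^\top(\mathbf K+\alpha_j\mathbf W^{-1})^{-1}\mathbf k_x\Big).
$$
The matrices are prepared in $O(m^3)$ exact arithmetic operations. Testing one candidate for a center of the next level then takes $m+1$ kernel values and $O(m^2)$ operations.

The elements $y_j$, $\mathcal T_j(f)$ and $T_jg_{j-1}$ are needed only at the centers of level $j$. So each retained point costs $m$ kernel values, and it does not enter the output. A component $h_i$ is a combination of kernel sections at the centers of levels $i-1$ and $i$. In $\mathcal T_j$ it is evaluated only on the points of its own mean. In $y_j$ it is evaluated only on the first $M_{ij}$ points, since for a later point the $i$-th entry of $u'_j$ affects neither the decision to retain the point nor its weight.

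\end{document}
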